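# Hypergraph $p$-Laplacian equations below the threshold $p=d$: norms that beat the Euclidean norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Euclidean balls as hyperedges, the hypergraph $p$-Laplacian equation on a random point cloud in $\mathbb R^d$ is known to retain finitely many labels in the large data limit if $p>d$, with any Hölder exponent below $\frac{p-d}{p-1}$. For the hypergraph Laplacian, where $p=d+4$, this bound is only $\frac4{d+3}$. We study how much is gained, in terms of interior Hölder estimates, by changing the norm and nothing else. For every $d\ge3$ we construct a norm that retains the labels for some $p<d$. For large $d$ we construct one that retains them for all $p\ge(1-c)d$, where $c>0$ is absolute. For the hypergraph Laplacian we obtain a Hölder exponent independent of the dimension, and we show that the best exponent among norms within a factor $1+\tau\le2$ of the Euclidean norm is of order $\tau+1/d$. Conversely, for large $d$ every norm loses the labels when $2<p\le d/5$, and no norm gives the hypergraph Laplacian an exponent above $4/5$. In the plane, ellipses are the only optimal unit balls.

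## 1 Introduction

In semi-supervised learning, labels given on a small subset $\mathcal O$ of a point cloud $\Omega_n\subset\mathbb R^d$ are to be extended to the whole cloud. A basic test of a method is to fix $\mathcal O$ and let the number $n$ of points grow. Many methods then produce nearly constant functions with spikes at the labels. For the variational graph $p$-Laplacian, avoiding this requires $p>d$ [5, 13]. Calder [3] proved that $p>d$ suffices for the game-theoretic $p$-Laplacian, which comes from tug-of-war with noise [10]. Further results on such operators on random data can be found in [2, 4, 8].

Shi and Burger [12] introduced the hypergraph Laplacian equation
$$
\sum_{e\ni x}\Big(\max_e u+\min_e u-2u(x)\Big)=0,\qquad x\in\Omega_n\setminus\mathcal O, \tag{1}
$$
where the sum runs over the hyperedges containing $x$. Shi [11] took Euclidean balls around the data points as hyperedges and placed (1) in a family of equations indexed by $p\ge2$. For $p>d$, the solutions were shown to satisfy uniform Hölder estimates with every exponent below $\frac{p-d}{p-1}$, and to converge to the solution of a weighted $p$-Laplacian equation. Equation (1) corresponds to $p=d+4$, so it retains its labels in every dimension. Its exponent $\frac4{d+3}$, however, tends to zero. The experiments in [11] still show spikes, and that paper asks for hypergraph models that suppress them better.

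Equation (1) has no exponent to tune, but the shape of the hyperedges is free. The aim of this paper is to find out how far the condition $p>d$ and the exponent $\frac{p-d}{p-1}$ can be improved by using the balls of another norm.

One might expect no improvement at all. For an energy $\int\|\nabla u\|^p$, a point has positive capacity exactly when $p>d$, whatever the norm. The hypergraph equation is not defined by such an energy, and it behaves differently.

- In every dimension $d\ge3$, cutting small caps off the ball lowers the threshold below $d$.
- In high dimension, a ball intersected with an explicit polytope lowers the threshold to $(1-c)d$. It gives (1) a Hölder exponent that does not depend on $d$.
- In high dimension, no norm lowers the threshold below $d/5$ or gives (1) an exponent above $4/5$.
- In the plane, no norm does better than the Euclidean one.

The closest earlier results are those of [3, 11], which concern the Euclidean norm. We know of no earlier example of a norm that improves on them.

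The proofs compare the discrete solution with homogeneous barriers. Hölder estimates on graphs were obtained in this way in [3], and on hypergraphs in [11]. Describing a scaling exponent through homogeneous sub- and supersolutions follows Armstrong, Sirakov and Smart [1], and our correctors are in the spirit of the perturbed test function method [6]. The new ingredients are the convex bodies and barriers of Sections 5 and 6.

Section 2 gives the assumptions and the main results. Section 3 proves consistency for homogeneous functions, and Section 4 reduces the Hölder estimates to a pointwise inequality. The examples are constructed in Section 5, and the bounds for arbitrary norms are proved in Section 6. Section 7 concludes.

## 2 Assumptions and the main results

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. Fix $\mathcal O=\{x_i\}_{i=1}^N\subset\Omega$ and a nonconstant function $f:\mathcal O\to\mathbb R$. Let $x_{N+1},x_{N+2},\dots$ be independent samples from a density $\rho$ that is positive and Lipschitz on $\overline\Omega$, and put $\Omega_n=\{x_i\}_{i=1}^n$. As in [11], we assume
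$$
\sqrt{\delta_n}\ll\varepsilon_n\ll1,\qquad 
\delta_n=\begin{cases}(\ln n)^{3/4}n^{-1/2},&d=2,\\ (\ln n)^{1/d}n^{-1/d},&d\ge3.\end{cases}
$$
We write $|\cdot|$ for the Euclidean norm and for volume, and $B$ for the closed Euclidean unit ball.

Let $\eta$ be nonincreasing, with $1\le\eta\le2$ on $[0,1)$ and $\eta=0$ on $[1,\infty)$. For $p>2$ define $k>0$ and $\kappa$ by
$$
k^2=(p-2)\frac{\int_B\eta(|y|)y_1^2\,dy}{\int_B\eta(|y|)\,dy},\qquad \kappa=\frac{p-2}{d+2}.
$$
By a *body* we mean the closed unit ball $K$ of a norm $\|\cdot\|$ on $\mathbb R^d$. Set
$$
e_j=\Omega_n\cap(x_j+k\varepsilon_nK),\qquad 
w_{ij}=\frac{\eta(\|x_i-x_j\|/\varepsilon_n)}{\sum_l\eta(\|x_i-x_l\|/\varepsilon_n)}.
$$
We study the equation
$$
\begin{cases}
L_nu(x_i):=\dfrac{\kappa}{k^2\varepsilon_n^2}\displaystyle\sum_{j=1}^nw_{ij}\Big(\max_{e_j}u+\min_{e_j}u-2u(x_i)\Big)=0,&x_i\in\Omega_n\setminus\mathcal O,\\
u=f&\text{on }\mathcal O.
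\end{cases}\tag{2}
$$
For $K=B$ this is the hypergraph $p$-Laplacian equation of [11]. For any $K$, the choice $\eta=\mathbf 1_{[0,1)}$ and $p=d+4$ gives $k=\kappa=1$ and equation (1).

By Brouwer's theorem, (2) has a solution with values in $[\min f,\max f]$. We let $u_n$ be any such solution. Uniqueness is discussed in [11, 12] and is not needed here.

**Definition 1.** The *Hölder exponent* $\alpha(K,p)$ is the supremum of all $\alpha\ge0$ with the following property. Almost surely, for every compact $D\subset\Omega$ there is $C$ such that for all large $n$,
$$
|u_n(x)-u_n(y)|\le C\big(|x-y|^\alpha+\varepsilon_n^\alpha\big),\qquad x,y\in\Omega_n\cap D. \tag{3}
$$
The labels are *retained* if $\alpha(K,p)>0$. They are *lost* if, almost surely, no subsequence of $u_n$ converges locally uniformly to a continuous function on $\Omega$.

Here convergence to $u$ means that $\max_{\Omega_n\cap D}|u_n-u|\to0$ for each compact $D\subset\Omega$. If the labels are retained, the Arzelà–Ascoli theorem shows that every subsequence has a further subsequence converging to a locally Hölder function equal to $f$ on $\mathcal O$.

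None of our bounds on $\alpha(K,p)$ depends on $\Omega,\rho,\mathcal O,f,\eta$ or $\varepsilon_n$. The benchmark is
$$
\alpha(B,p)=\Big(\frac{p-d}{p-1}\Big)_+. \tag{4}
$$
The inequality $\ge$ is from [11], and we recover both inequalities in Section 4.

The first two theorems give the examples.

**Theorem 2.** *Let $d\ge3$ and $d\le p<(d-1)^2+1$. There are bodies $K$, arbitrarily close to $B$, with*
$$
\alpha(K,p)>\frac{p-d}{p-1}.
$$
*Moreover, there are a body $K$ and $p_0\in(2,d)$ such that the labels are retained for all $p\in[p_0,d]$.*

The range of $p$ includes the hypergraph Laplacian for every $d\ge4$.

For $\tau>0$ define $\delta>0$ by $(1+\tau)^2=1+\frac59\delta^2$, let $\Gamma=\frac{2\delta}{\sqrt d}\mathbb Z^d$, and put
$$
K_\tau=\big\{x:\ |x|\le1+\tau,\quad 2x\cdot\gamma\le1+|\gamma|^2\ \text{ for all }\gamma\in\Gamma\big\}. \tag{5}
$$
This is a body, and $B\subset K_\tau\subset(1+\tau)B$.

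**Theorem 3.** *There is an absolute constant $\tau_0\in(0,1)$ such that, if $1/d\le\tau\le\tau_0$ and $p>2$, then*
$$
\alpha(K_\tau,p)\ge1-\Big(1-\frac\tau2\Big)\max\Big\{1,\frac{d+2}{p-2}\Big\}.
$$
*In particular, $\alpha(K_\tau,d+4)\ge\tau/2$.*

The next two theorems limit what any norm can achieve.

**Theorem 4.**

*(i) If $\tau\ge0$ and $B\subset K\subset(1+\tau)B$, then $\alpha(K,d+4)\le6\tau+10/d$.*

*(ii) There is an absolute constant $d_0$ such that for $d\ge d_0$, every body $K$ and every $p>2$,*
$$
\alpha(K,p)\le\Big(1-\frac{d+2}{5(p-2)}\Big)_+ .
$$
*If in addition $p\le2+\frac{d+2}5$, the labels are lost.*

**Theorem 5.** *Let $d=2$ and $p>2$. Every body $K$ satisfies $\alpha(K,p)\le\frac{p-2}{p-1}$, with equality if and only if $K$ is an ellipse.*

**Remark 1.** Combining (4) with Theorems 3 and 4 gives absolute constants $c,C>0$ such that for all $d\ge2$ and $0\le\tau\le1$,
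$$
c\Big(\tau+\frac1d\Big)\le\sup_{B\subset K\subset(1+\tau)B}\alpha(K,d+4)\le C\Big(\tau+\frac1d\Big).
$$
For the lower bound, use $K_{\tau'}$ with $\tau'=\min\{\tau,\tau_0\}$ if $\tau'\ge1/d$, and use $B$ otherwise. Theorem 3 also shows that $K_{\tau_0}$ retains the labels for all $p\ge(1-\tau_0/4)d$ once $d\ge16/\tau_0$. Our $\tau_0$ is very small, so Theorem 3 improves on (4) only in very high dimension.

**Remark 2.** The estimate (3) holds at the labels and between them, but it is an interior estimate. For non-Euclidean norms we make no claim about the boundary condition on $\partial\Omega$ or the uniqueness of the limit.

## 3 Consistency for homogeneous functions

Let $h(\xi)=\max_{z\in K}\xi\cdot z$ be the support function of $K$, and let $\partial h(\xi)$ be the set of maximizers. Let $Y$ be uniformly distributed on $K$, and put
$$
\Sigma=\mathbb E[Y\otimes Y],\qquad A_z=\Sigma+\kappa\,z\otimes z\quad(z\in K).
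$$
Let $Z$ have density proportional to $\eta(\|\cdot\|)$. The variables $\|Z\|$ and $Z/\|Z\|$ are independent. The law of the first does not depend on $K$, and the law of the second does not depend on $\eta$. So the covariance of $Z$ is a multiple of $\Sigma$, with a factor independent of $K$. Taking $K=B$ identifies the factor:
$$
\mathbb EZ=0,\qquad \mathbb E[Z\otimes Z]=\frac{k^2}{\kappa}\Sigma. \tag{6}
$$

By [7], almost surely there are maps $T_n$ that push $\rho\,dx$ forward to the empirical measure of $x_{N+1},\dots,x_n$ and satisfy $\|T_n-\mathrm{Id}\|_{L^\infty}=O(\delta_n)$. We fix such a realization and write $\varepsilon=\varepsilon_n$. For large $n$ we have $\|T_n-\mathrm{Id}\|_{L^\infty}\le\varepsilon^2$, so every point of $\Omega$ is within $\varepsilon^2$ of $\Omega_n$. In this section and the next, constants may depend on all the fixed data, but not on $n$.

**Lemma 6.** *Let $D\subset\Omega$ be compact, $n$ large and $x_i\in D$. The Hausdorff distance between $e_i$ and $x_i+k\varepsilon K$ is at most $C\varepsilon^2$. If $\psi$ is $L$-Lipschitz on $x_i+2\varepsilon K$, then*
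$$
\Big|\sum_jw_{ij}\psi(x_j)-\mathbb E\psi(x_i+\varepsilon Z)\Big|\le CL\varepsilon^2 .
$$

*Proof.* For the first claim, move a point of $x_i+k\varepsilon K$ towards $x_i$ by at most $C\varepsilon^2$ and take a nearest sample.

For the second, assume $\psi(x_i)=0$, so that $|\psi|\le CL\varepsilon$. Put $\eta_\varepsilon(y)=\varepsilon^{-d}\eta(\|y-x_i\|/\varepsilon)$, and extend $\eta$ by $\eta(0)$ to negative arguments. Both $\eta_\varepsilon(T_ny)$ and $\eta_\varepsilon(y)$ lie between the functions $\varepsilon^{-d}\eta(\|y-x_i\|/\varepsilon\pm C\varepsilon)$, whose integrals differ by $O(\varepsilon)$. Also $\rho=\rho(x_i)+O(\varepsilon)$ on their support. Hence
$$
\frac1{n-N}\sum_{j>N}\eta_\varepsilon(x_j)\psi(x_j)=\int(\eta_\varepsilon\psi)(T_ny)\rho(y)\,dy=\rho(x_i)\int\eta_\varepsilon\psi+O(L\varepsilon^2).
$$
In the same way, $\frac1{n-N}\sum_{j>N}\eta_\varepsilon(x_j)=\rho(x_i)\int\eta_\varepsilon+O(\varepsilon)$. The terms with $j\le N$ are absorbed in these errors because $n\varepsilon^{d+1}\ge1$. Dividing the two identities proves the claim. ∎

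**Lemma 7.** *Let $V\in C^2(\mathbb R^d\setminus\{0\})$ be positively homogeneous of degree $\gamma$, and suppose that*
$$
\operatorname{tr}\big(A_zD^2V(x)\big)<0\qquad\text{for all }x\ne0,\ z\in\partial h(\nabla V(x)).
$$
*For each compact $D\subset\Omega$ there are $m,r>0$ such that, for large $n$ and all $x_0\in D$,*
$$
L_n[V(\cdot-x_0)](x_i)<0\qquad\text{whenever }m\varepsilon\le\|x_i-x_0\|\le r.
$$
*The same holds with both strict inequalities reversed.*

*Proof.* Put $s=\|x_i-x_0\|$, $\bar x=(x_i-x_0)/s$ and $t=\varepsilon/s\le1/m$. For large $m$, the function $V(\cdot-x_0)$ is $Cs^{\gamma-1}$-Lipschitz on $x_i+(k+2)\varepsilon K$. Its maximum and minimum over $y+k\varepsilon K$ have the same Lipschitz bound in $y\in x_i+2\varepsilon K$. For small $r$, Lemma 6 and homogeneity give
$$
L_n[V(\cdot-x_0)](x_i)=\frac{\kappa s^{\gamma-2}}{k^2t^2}\,\mathbb E\Big[\max_{\bar x+tZ+tkK}V+\min_{\bar x+tZ+tkK}V-2V(\bar x)\Big]+O(s^{\gamma-1}).
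$$
Let the maximum be attained at $\bar x+tZ+tkz$, where $z\in K$. The minimum is at most the value at $\bar x+tZ-tkz$. So the bracket is at most
$$
2t\nabla V(\bar x)\cdot Z+t^2\operatorname{tr}\big((Z\otimes Z+k^2z\otimes z)D^2V(\bar x)\big)+o(t^2),
$$
uniformly in $\bar x$ and $Z$.

Taylor's formula also gives $\nabla V(\bar x)\cdot z\ge h(\nabla V(\bar x))-Ct$. By compactness there is $c>0$ such that $\operatorname{tr}(A_zD^2V(\bar x))\le-c$ for all such pairs $(\bar x,z)$ when $t$ is small. Using (6), we obtain
$$
L_n[V(\cdot-x_0)](x_i)\le s^{\gamma-2}\big(-c+o(1)+Cs\big),
$$
where $o(1)\to0$ as $t\to0$. This is negative for large $m$ and small $r$. The last assertion follows because $L_n$ is odd, $\partial h(-\xi)=-\partial h(\xi)$ and $A_{-z}=A_z$. ∎

## 4 Hölder regularity of the hypergraph equation

A *gauge* is a positive function $\Phi\in C^2(\mathbb R^d\setminus\{0\})$ that is positively homogeneous of degree one. We set $\Phi(0)=0$. For $x\ne0$ and $z\in\partial h(\nabla\Phi(x))$, define
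$$
q(x,z)=\frac{\Phi\operatorname{tr}(A_zD^2\Phi)}{A_z\nabla\Phi\cdot\nabla\Phi}. \tag{7}
$$
Let $q^-(\Phi)$ and $q^+(\Phi)$ be the minimum and maximum of $q$. They do not change when one invertible linear change of variables is applied to both $K$ and $\Phi$. For $\gamma\ne0$,
$$
\operatorname{tr}\Big(A_zD^2\frac{\Phi^\gamma}{\gamma}\Big)=\Phi^{\gamma-2}\,(A_z\nabla\Phi\cdot\nabla\Phi)\,(q+\gamma-1). \tag{8}
$$

**Proposition 8.** *For every gauge $\Phi$,*
$$
1-q^+(\Phi)\le\alpha(K,p)\le\big(1-q^-(\Phi)\big)_+ .
$$
*If $q^-(\Phi)>1$, the labels are lost.*

For $K=B$ and $\Phi=|\cdot|$ we have $\Sigma=I/(d+2)$ and $q\equiv\frac{d-1}{p-1}$. This gives (4).

*Proof.* We use the monotonicity of $L_n$: if the maximum of $u-v$ over $\Omega_n\cap(x_i+(k+1)\varepsilon K)$ is attained at $x_i$, then $L_nu(x_i)\le L_nv(x_i)$.

*The lower bound.* Let $0<\alpha<1-q^+(\Phi)$ and $V=\Phi^\alpha$. Let $D\subset\Omega$ be compact and contain $\mathcal O$. By (8), Lemma 7 applies to $V$. Decrease $r$ so that $D+3rK\subset\Omega$ and distinct labels are more than $2r$ apart in the norm $\|\cdot\|$. Choose $M_0$ with $M_0V(y)\ge\max f-\min f$ for $\|y\|\ge r$.

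Let $u=\pm u_n$, $x_0\in\Omega_n\cap D$ and $M\ge M_0$. Suppose that
$$
u(o)-u(x_0)\le MV(o-x_0)+M\varepsilon^\alpha\qquad\text{for all }o\in\mathcal O\cap(x_0+2rK). \tag{9}
$$
We claim that
$$
S:=\max_{x\in\Omega_n\cap(x_0+2rK)}\big(u(x)-u(x_0)-MV(x-x_0)\big)\le CM\varepsilon^\alpha. \tag{10}
$$

Assume $S>M\varepsilon^\alpha$ and let $\bar x$ be a maximizer. It is unlabeled by (9), and $\|\bar x-x_0\|<r$ by the choice of $M_0$. Monotonicity and Lemma 7 then force $\|\bar x-x_0\|<m\varepsilon$. Choose $C_1$ with $V\le C_1\varepsilon^\alpha$ on $(m+k+1)\varepsilon K$, and put
$$
v=u(x_0)+S+C_1M\varepsilon^\alpha-u.
$$
Then $v\ge0$ at the data points of $x_0+(m+k+1)\varepsilon K$, and $v(\bar x)\le C_1M\varepsilon^\alpha$.

Let $x_i\neq x_0$ be unlabeled with $\|x_i-x_0\|<m\varepsilon$. There is $x'\in\Omega_n$ with $\|x'-x_i\|\le3k\varepsilon/4$ such that either $x'=x_0$ or $\|x'-x_0\|\le\|x_i-x_0\|-k\varepsilon/4$. This point belongs to every $e_j$ with $\|x_j-x_i\|\le k\varepsilon/4$. Lemma 6, applied to a Lipschitz bump function, shows that these $j$ have total weight at least some $c>0$. Since $L_nv(x_i)=0$, we get $2v(x_i)\ge c\,v(x')$.

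Iterating from $\bar x$, we reach after at most $4m/k+1$ steps a point $y$ that is either $x_0$ or a label. Thus $v(y)\le CM\varepsilon^\alpha$. In both cases $v(y)\ge S-M\varepsilon^\alpha$, by (9) if $y$ is a label. This proves (10).

If $x_0\in\mathcal O$, condition (9) is trivial. The resulting estimates (10) for $\pm u_n$ imply (9) for every $x_0\in\Omega_n\cap D$, with a larger fixed $M$. A second application of (10) gives (3) for $\|x-y\|\le2r$. For the other pairs, (3) holds because $u_n$ is bounded.

*The upper bound.* Assume $\min f=0=f(o)$, where $o\in\mathcal O$. Suppose that a subsequence of $u_n$ converges locally uniformly to a continuous function $u$. Then $u\ge0$, and $u=f$ on $\mathcal O$.

We first note a comparison principle. Let $V$ satisfy the reversed hypothesis of Lemma 7, let $c>0$, and let $U$ be open with closure in $\{0<\|x-x_0\|<r\}\setminus\mathcal O$. By monotonicity, the minimum of $u_n-cV(\cdot-x_0)$ over $\Omega_n\cap\overline U$ is attained within $O(\varepsilon)$ of $\partial U$. Hence $u-cV(\cdot-x_0)$ attains its minimum over $\overline U$ on $\partial U$.

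Next, $u>0$ on the connected set $\Omega\setminus\mathcal O$. It is positive somewhere, because $f$ is nonconstant. If it also vanished somewhere in this set, there would be arbitrarily small balls $\{|x-x_0|<s\}$, inside a fixed compact subset of $\Omega\setminus\mathcal O$, on which $u>0$ and whose boundary contains a zero of $u$. For large $\beta$, the function $|x|^{-\beta}$ satisfies the reversed hypothesis of Lemma 7, since the matrices $A_z$ are bounded and uniformly positive definite. Comparison with a small multiple of $|x-x_0|^{-\beta}-(2s)^{-\beta}$ on $\{s/2<|x-x_0|<2s\}$ excludes such a zero.

Finally, let $\gamma>1-q^-(\Phi)$ with $\gamma\ne0$. Fix a small $s>0$, and let $c>0$ be the minimum of $u$ on $\{\Phi(x-o)=s\}$. By (8) and comparison,
$$
u(x)\ge c\,\frac{\Phi(x-o)^\gamma-t^\gamma}{s^\gamma-t^\gamma}\qquad\text{if }0<t<\Phi(x-o)<s.
$$
Let $t\to0$. If $\gamma>0$, we obtain $u(x)\ge c'|x-o|^\gamma$ near $o$. An estimate (3) with $\alpha>\gamma$ would produce a limit $u$ violating this, so $\alpha(K,p)\le\gamma$. If $q^-(\Phi)>1$, we may take $\gamma<0$ and obtain $u\ge c$ on a punctured neighborhood of $o$. This contradicts $u(o)=0$, so no continuous limit exists. ∎

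## 5 Norms that improve on the Euclidean norm

Let $\Phi(x)=|x|\,g(x/|x|)$. At a unit vector $x$, with $\Pi=I-x\otimes x$,
$$
\nabla\Phi=gx+\nabla_Sg,\qquad D^2\Phi=g\Pi+\nabla_S^2g, \tag{11}
$$
where $\nabla_S$ denotes differentiation on the sphere. If $g$ is defined on $\mathbb R^d$, then $\nabla_Sg=\Pi\nabla g$ and $\nabla_S^2g=\Pi D^2g\,\Pi-(x\cdot\nabla g)\Pi$.

Both examples rest on the same idea. If $g=1$, $K\subset RB$ and $\Sigma=\frac{\sigma^2}dI$, then
$$
q\le\frac{\frac{d-1}d\sigma^2+\kappa(R^2-h^2)}{\frac1d\sigma^2+\kappa h^2}.
$$
We therefore remove parts of a ball in a way that reduces the second moment $\sigma^2$ more than it reduces $h^2$. It is enough to achieve this on average over the sphere, because a small corrector $g-1$ compensates in the unfavorable directions.

### 5.1 Proof of Theorem 2

Here $d$ and $p$ are fixed, and constants may depend on them. We write $\langle\cdot\rangle$ for the average over the unit sphere.

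For small $\theta>0$, let $\mathcal C$ be maximal among the origin-symmetric subsets of the sphere whose points are at geodesic distance at least $2\theta$ from each other. The open caps of radius $\theta$ around $\mathcal C$ are disjoint. The caps of radius $2\theta$ cover the sphere, so the smaller caps cover a fraction of it that is bounded below. Put
$$
K=\{x\in B:\ x\cdot\xi\le\cos\theta\ \text{ for all }\xi\in\mathcal C\}.
$$
Let $r(x)$ be the geodesic distance to $\mathcal C$, and let $R(x)=1/\|x\|$. On the unit sphere,
$$
U:=1-h^2=\sin^2\big((\theta-r)_+\big),\qquad P:=1-R^2=(\theta^2-r^2)_++O(\theta^4).
$$
Thus $\langle U\rangle\ge c\theta^2$, and as $\theta\to0$,
$$
\frac{\langle P\rangle}{\langle U\rangle}\to\frac{\int_0^1(1-t^2)t^{d-2}dt}{\int_0^1(1-t)^2t^{d-2}dt}=d. \tag{12}
$$
Polar coordinates give $(d+2)\Sigma=d\langle R^{d+2}x\otimes x\rangle/\langle R^d\rangle$. Writing $(d+2)\Sigma=I-S$, we have
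$$
S=O(\theta^2),\qquad \operatorname{tr}S=d\langle P\rangle+O(\theta^4).
$$

Let $q_0=\frac{d-1}{p-1}$, and define on the sphere
$$
F(x)=-\operatorname{tr}S+(1+q_0)\big(Sx\cdot x+(p-2)U(x)\big).
$$
This function is $O(\theta^2)$ and has Lipschitz constant $O(\theta)$, so its $C^{0,1/2}$ norm is $O(\theta^{3/2})$. Let $\beta$ be the solution of $\Delta_S\beta=\langle F\rangle-F$ with mean zero. The Schauder estimate gives $\|\beta\|_{C^2}=O(\theta^{3/2})$. Take $g=1+\beta$ in (11).

Let $|x|=1$, $\xi=\nabla\Phi(x)/|\nabla\Phi(x)|$ and $z\in\partial h(\xi)$. Then $\xi=x+O(\theta^{3/2})$, so $U(\xi)=U(x)+O(\theta^{5/2})$. Since $|z|\le1$, the component of $z$ orthogonal to $\xi$ has squared length at most $U(\xi)\le\theta^2$. It follows that $|\Pi z|^2\le U(x)+O(\theta^{5/2})$.

Multiply the numerator and denominator of (7) by $(d+2)/\Phi^2$, and call the results $q_1$ and $q_2$. By (11),
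$$
\begin{aligned}
q_1&\le d-1-\operatorname{tr}S+Sx\cdot x+(p-2)U+\Delta_S\beta+O(\theta^{5/2}),\\
q_2&=p-1-Sx\cdot x-(p-2)U+O(\theta^{5/2}).
\end{aligned}
$$
Hence $q_1-q_0q_2\le\langle F\rangle+O(\theta^{5/2})$. Using $1+q_0-d=-(p-2)q_0$ and (12), we find
$$
\begin{aligned}
\langle F\rangle&=(p-2)\big((1+q_0)\langle U\rangle-q_0\langle P\rangle\big)+O(\theta^4)\\
&=(p-2)\langle U\rangle\Big(1-\frac{(d-1)^2}{p-1}+o(1)\Big).
\end{aligned}
$$
If $p-1<(d-1)^2$, this is at most $-c\theta^2$. So $q^+(\Phi)<q_0$ for small $\theta$, and Proposition 8 gives the first assertion.

For $d\ge3$ the value $p=d$ is admissible, and it gives $q^+(\Phi)<1$. With $K$ and $\Phi$ fixed, this inequality persists for $p$ near $d$. This proves the second assertion. ∎

### 5.2 Proof of Theorem 3

In this subsection all constants, including those in $O(\cdot)$, are absolute. Let $K=K_\tau$ and $R=1+\tau$, so that $R^2=1+\frac59\delta^2$. We have $\tau\le\frac5{18}\delta^2$, hence $d\ge\delta^{-2}$. By the choice of $\tau_0$ we may assume that $\delta$ is as small as needed.

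Definition (5) can be rewritten as
$$
K=\big\{x:\ |x|\le R,\quad |x|^2\le1+\operatorname{dist}(x,\Gamma)^2\big\}.
$$
With $\psi(t)=\operatorname{dist}(t,2\mathbb Z)^2$,
$$
\operatorname{dist}(x,\Gamma)^2=\frac{\delta^2}d\sum_{i=1}^d\psi\Big(\frac{\sqrt d\,x_i}\delta\Big)\le\delta^2, \tag{13}
$$
where $x_i$ now denotes a coordinate of $x$. Since $K$ is invariant under signed permutations, $\Sigma=\frac{\sigma^2}dI$ with $\sigma^2=\mathbb E|Y|^2$.

**Lemma 9.** *For small $\delta$, $\sigma^2\le1+\big(\frac13+10^{-3}\big)\delta^2$.*

*Proof.* Let $X=\sqrt d\,Y$ and let $G$ be a standard Gaussian vector. By (13), $\sigma^2\le1+\delta^2\,\mathbb E\psi(X_1/\delta)$. Since $B\subset K\subset RB$, Stirling's formula bounds the relative entropy of $X$ with respect to $G$:
$$
\mathrm{KL}(X\,\|\,G)=-\ln|\sqrt dK|+\frac d2\ln(2\pi)+\frac d2\sigma^2\le\frac d2(R^2-1)+\ln(C\sqrt d).
$$
Relative entropy with respect to a product measure is superadditive. Therefore
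$$
\mathrm{KL}(X_1\,\|\,G_1)\le\delta^2+d^{-1}\ln(C\sqrt d),
$$
which tends to zero with $\delta$, uniformly in $d\ge\delta^{-2}$. Since $0\le\psi\le1$, Pinsker's inequality gives $\mathbb E\psi(X_1/\delta)=\mathbb E\psi(G_1/\delta)+o(1)$. This tends to the mean value $\frac13$ of $\psi$. ∎

The unfavorable directions are detected by finitely many Fourier statistics. For $\omega>0$ put
$$
m_\omega(x)=\frac1d\sum_{i=1}^d\cos(\omega\sqrt d\,x_i).
$$
Then
$$
|m_\omega|\le1,\qquad|\nabla m_\omega|\le\omega,\qquad\|D^2m_\omega\|_{\rm op}\le\omega^2,\qquad\Delta m_\omega=-d\omega^2m_\omega. \tag{14}
$$
Let $\zeta=10^{-4}$. For an integer $J$ define
$$
E(x)=\sum_{j=1}^J\sum_{l=-1}^1m_{j\pi/\delta+l\zeta}(x)^2 .
$$

**Lemma 10.** *There are absolute constants $J$ and $M$ such that, for $\delta\le\zeta$ and $|x|=1$,*
$$
h(x)^2\ge1+\Big(\frac{14}{27}-10^{-3}-ME(x)\Big)\delta^2 .
$$

*Proof.* Let $b$ be the odd $2$-periodic function equal to $\min\{t/2,\,1-t\}$ on $[0,1]$. It is continuous, $|b|\le\frac13$, and
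$$
\int_0^1b^2\,dt=\frac1{27},\qquad\int_0^1\psi(t+b(t))\,dt=\frac59 .
$$
Put $X_i=\sqrt d\,x_i$ and $v_i=d^{-1/2}b(X_i/\delta)$. Consider the three quantities
$$
|v|^2-\frac1{27},\qquad\frac{\operatorname{dist}(x+\delta v,\Gamma)^2}{\delta^2}-\frac59,\qquad x\cdot v=\frac1d\sum_iX_i\,b(X_i/\delta). \tag{15}
$$
Each of the first two is the average, over the points $X_i/\delta$, of an even continuous $2$-periodic function with mean zero. In the third, replacing the factor $X_i$ by $\zeta^{-1}\sin(\zeta X_i)$ causes an error of at most $\zeta/6$. This follows from $|t-\sin t|\le t^2/2$ and $\sum X_i^2=d$.

Approximate the two even functions by cosine polynomials without constant term, and $b$ by a sine polynomial, uniformly within $\zeta^2/4$. Let $J$ bound the degrees. Each quantity in (15) is then within $\zeta/2$ of a linear combination of the numbers $m_{j\pi/\delta+l\zeta}(x)$, with coefficients independent of $\delta$ and $d$. So there is an absolute $M$ such that all three are at most $\zeta$ in absolute value whenever $E(x)\le1/M$.

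If $E(x)>1/M$, the lemma follows from $h(x)\ge1$. Otherwise let $y=x+\delta\big(v-(x\cdot v)x\big)$. Then
$$
x\cdot y=1,\qquad 1\le|y|^2\le1+\Big(\frac1{27}+\zeta\Big)\delta^2 .
$$
Let $z$ be the positive multiple of $y$ with $|z|^2=1+(\frac59-5\zeta)\delta^2$. We have $|z-(x+\delta v)|\le\zeta\delta+\delta^2\le2\zeta\delta$. By (13), $\operatorname{dist}(\cdot,\Gamma)^2$ is $2\delta$-Lipschitz, so $\operatorname{dist}(z,\Gamma)^2\ge(\frac59-5\zeta)\delta^2$. Hence $z\in K$, and
$$
h(x)^2\ge(x\cdot z)^2=\frac{|z|^2}{|y|^2}\ge1+\Big(\frac{14}{27}-6\zeta\Big)\delta^2-\delta^4 .
$$
Since $6\zeta+\delta^2\le10^{-3}$, the lemma follows. ∎

*Proof of Theorem 3.* Take $g=1+M\delta^4E$ in (11). All frequencies in $E$ lie between $1/\delta$ and $C/\delta$. By (14),
$$
g=1+O(\delta^4),\qquad|\nabla g|=O(\delta^3),\qquad\|D^2g\|_{\rm op}=O(\delta^2),\qquad\Delta g\le-2dM\delta^2E+O(\delta^2).
$$
Let $|x|=1$. By (11) and $d\ge\delta^{-2}$,
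$$
\nabla\Phi=x+O(\delta^3),\qquad0\le D^2\Phi\le(1+O(\delta^2))\Pi,\qquad\frac{\Delta\Phi}d\le1-2M\delta^2E+O(\delta^3).
$$

Let $z\in\partial h(\nabla\Phi(x))$ and $H=z\cdot\nabla\Phi(x)$. Both $H$ and $z\cdot x$ equal $h(x)+O(\delta^3)$. Therefore $|\Pi z|^2\le R^2-h(x)^2+O(\delta^3)$, which is $O(\delta^2)$. Together with Lemma 9, this gives
$$
\begin{aligned}
I_1&:=\Phi\operatorname{tr}(\Sigma D^2\Phi)\le1+\Big(\frac13+10^{-3}-2ME\Big)\delta^2+O(\delta^3),\\
I_2&:=\Phi\,D^2\Phi\,z\cdot z\le1+\frac59\delta^2-h(x)^2+O(\delta^3).
\end{aligned}
$$
When we apply Lemma 10, the terms containing $E$ cancel:
$$
H^2-I_1-I_2\ge\Big(\frac{28}{27}-\frac59-\frac13-0.003\Big)\delta^2-O(\delta^3).
$$
The coefficient equals $\frac4{27}-0.003>\frac5{36}$, and $H^2=1+O(\delta^2)$. For small $\delta$ we conclude that
$$
I_1+I_2\le\Big(1-\frac5{36}\delta^2\Big)H^2\le\Big(1-\frac\tau2\Big)H^2 .
$$
Since $I_1,I_2\ge0$,
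$$
q\le\frac{I_1+\kappa I_2}{\kappa H^2}\le\Big(1-\frac\tau2\Big)\max\{1,\kappa^{-1}\}.
$$
Proposition 8 completes the proof. ∎

## 6 Bounds for arbitrary norms

A linear change of variables puts any body in *isotropic position*, meaning $\Sigma=I$. In this position
$$
B\subset K,\qquad|K|\le|\sqrt{d+2}\,B|. \tag{16}
$$
The inclusion follows from $h(\xi)^2\ge\mathbb E(Y\cdot\xi)^2$. The volume bound holds because the centered ball minimizes the second moment among sets of given volume. Equality holds only for that ball.

### 6.1 Proof of Theorem 4

*Proof of (i).* Let $R=1+\tau$, $\kappa=1$ and $\Phi=|\cdot|$. We have $\operatorname{tr}\Sigma\ge\mathbb E\|Y\|^2=\frac d{d+2}$. For $|x|=1$ and $0\le t\le1$, the cap $\{y\in B:y\cdot x>t\}$ lies in a ball of radius $\sqrt{1-t^2}$. Hence $\mathbb P(|Y\cdot x|>Rt)\le2R^de^{-dt^2/2}$, and
$$
\frac{\Sigma x\cdot x}{R^2}\le\int_0^\infty\min\{1,2R^de^{-ds/2}\}\,\mathrm ds\le2\tau+\frac4d=:\lambda .
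$$
It follows that
$$
q\ge\frac{\operatorname{tr}\Sigma-\Sigma x\cdot x}{R^2+\Sigma x\cdot x}\ge\frac{1-2\tau-2/d-\lambda}{1+\lambda}\ge1-6\tau-\frac{10}d .
$$
Now apply Proposition 8. ∎

For (ii), we first replace the norm by one with a small Euclidean Lipschitz constant. Let $G$ be a standard Gaussian vector.

**Lemma 11.** *For each $\theta\in(0,1)$ there is $d_0(\theta)$ with the following property. If $d\ge d_0(\theta)$ and $K$ is isotropic, there is a norm $\nu$ such that*
$$
\mathbb E\nu(G)=1,\qquad\nu\le(1+\theta)\|\cdot\|,\qquad\nu\le\theta|\cdot| .
$$

*Proof.* Let $\ell=\mathbb E\|G\|$. If $\ell\ge1/\theta$, take $\nu=\|\cdot\|/\ell$ and use (16).

Suppose $\ell<1/\theta$. The dual Sudakov inequality [9] states that $B$ can be covered by $\exp(C\ell^2/t^2)$ translates of $tK$, for every $t>0$ and an absolute $C$. So $\frac2\theta B$ is covered by $M$ translates of $\frac\theta4K$, where $M$ depends only on $\theta$. The body $K'=K+\frac2\theta B$ therefore has volume at most $M(1+\theta/4)^d|K|$.

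Let $\nu_0$ be the norm of $K'$. Centered balls maximize Gaussian measure among sets of given volume, so (16) gives
$$
\mathbb P\Big(\nu_0(G)\le\frac1{1+\theta/2}\Big)\le\mathbb P\Big(|G|\le\frac{1+\theta/4}{1+\theta/2}M^{1/d}\sqrt{d+2}\Big).
$$
The right side tends to zero as $d\to\infty$. Thus $\mathbb E\nu_0(G)\ge1/(1+\theta)$ for $d\ge d_0(\theta)$. Since $\nu_0\le\min\{\|\cdot\|,\frac\theta2|\cdot|\}$, we may take $\nu=\nu_0/\mathbb E\nu_0(G)$. ∎

*Proof of (ii).* To construct a gauge we may assume that $K$ is isotropic. Take $\nu$ from Lemma 11 with $\theta=10^{-3}$, and define the convex function
$$
F(y)=\int_0^1\mathbb E\,\nu(y+\sqrt t\,G)\,dt .
$$
The Hessian of the integrand is $t^{-1/2}\,\mathbb E[\nabla\nu(y+\sqrt tG)\otimes G]$, which has operator norm at most $\theta t^{-1/2}$. Hence $F\in C^2(\mathbb R^d)$, and
$$
0\le D^2F\le2\theta I,\qquad|\nabla F|\le\theta,\qquad h(\nabla F)\le1+\theta .
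$$
Since $F(0)=\frac23$, the set $\{3F\le2+\frac{27}{64}\}$ is a body with $C^2$ boundary. Let $\Phi$ be its norm.

Fix $y$ with $\Phi(y)=1$, and let $b=y\cdot\nabla F(y)>0$. Then $\nabla\Phi=\nabla F/b$ at $y$, and the quadratic forms $D^2\Phi$ and $D^2F/b$ agree on the tangent space of the level set. As $D^2\Phi\ge0$, we get $\Delta\Phi\ge(\Delta F-2\theta)/b$ and
$$
q\ge\frac{b\,(\Delta F-2\theta)}{\theta^2+(1+\theta)^2\kappa}. \tag{17}
$$

It remains to bound $b\,\Delta F$ from below. Let $\varphi(s)=\mathbb E\nu(y+sG)$, so that $F(y)=\int_0^12s\varphi(s)\,ds$. The heat equation gives the first identity below. The second follows by differentiating $F(\lambda y)=\lambda^3\int_0^{1/\lambda}2s\varphi(s)\,ds$ at $\lambda=1$:
$$
\Delta F(y)=2\big(\varphi(1)-\varphi(0)\big),\qquad b=3F(y)-2\varphi(1).
$$

The function $\varphi$ is $1$-Lipschitz, and $\varphi(s)\ge\max\{\varphi(0),s\}$ by convexity and symmetry. Put $e=\varphi(1)-1\ge0$ and $a=1-\varphi(1)+\varphi(0)\in[0,1]$. Then $\varphi(s)\ge e+\max\{a,s\}$ on $[0,1]$. Integrating against $2s\,ds$ gives $3e+a^3\le\frac{27}{64}$. Consequently $a\le\frac34$, and
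$$
\Delta F=2(1-a),\qquad 1\ge b=\frac{27}{64}-2e\ge\frac13\Big(\frac{27}{64}+2a^3\Big).
$$
We now use the identity
$$
\Big(\frac{27}{64}+2a^3\Big)(1-a)-\frac{81}{256}=\Big(\frac34-a\Big)\Big(2a\big(a-\tfrac38\big)^2+a^2-\frac{21}{32}a+\frac9{64}\Big).
$$
Its right side is nonnegative, because $a^2-\frac{21}{32}a+\frac9{64}$ has no real root. Therefore $b\,\Delta F\ge\frac{27}{128}$, and (17) yields
$$
q^-(\Phi)\ge\frac{27/128-2\theta}{\theta^2+(1+\theta)^2\kappa}\ge\frac{0.208}{1.003\max\{\kappa,1/5\}}>\min\Big\{1,\frac1{5\kappa}\Big\}.
$$
Both assertions of (ii) follow from Proposition 8. ∎

### 6.2 Proof of Theorem 5

For ellipses, equality follows from the computation behind (4) and the linear invariance of $q^\pm$. For the rest we may assume that $K$ is isotropic. We shall construct gauges $\Phi_j$ with
$$
\liminf_{j\to\infty}q^-(\Phi_j)\ge\frac1{\lambda_1},\qquad\lambda_1=1+\frac{\kappa|K|}\pi . \tag{18}
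$$
By (16), $\lambda_1\le1+4\kappa=p-1$, with strict inequality unless $K$ is a disc. So (18) and Proposition 8 imply the theorem.

*Step 1: the quotient in the plane.* Let $\xi=(\cos\vartheta,\sin\vartheta)$ and $\xi'=d\xi/d\vartheta$. Regard $h$ as a $\pi$-periodic Lipschitz function of $\vartheta$, and recall that $\int_0^{2\pi}(h^2-h'^2)=2|K|$. The points of $\partial h(\xi)$ are $h\xi+\zeta\xi'$, where $\zeta$ lies in the interval $I(\vartheta)$ between the one-sided derivatives of $h$.

Let $g\in C^2$ be $\pi$-periodic with $g>0$ and $g+g''>0$. It is the support function of a body whose norm $\Phi$ is a gauge. Put $w=g'/g$. At the boundary point $g\xi+g'\xi'$,
$$
\nabla\Phi=\frac\xi g,\qquad D^2\Phi=\frac{(\xi'-w\xi)\otimes(\xi'-w\xi)}{g(g+g'')}.
$$
With $a=1+\kappa h^2$, we obtain
$$
q=\frac{g\,Q(\vartheta,w,\zeta)}{g+g''},\qquad Q(\vartheta,w,\zeta)=\frac{1+w^2+\kappa(\zeta-hw)^2}{a}. \tag{19}
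$$

*Step 2: making the quotient constant.* For $\lambda\ge1$ and $\pi$-periodic $y\in H^1$, let
$$
\mathcal E_\lambda(y)=\int_0^{2\pi}\big(a^\lambda y'^2+(\lambda-1)W_\lambda y^2\big),\qquad W_\lambda=a^\lambda-\lambda a^{\lambda-1}(1+\kappa h'^2).
$$
The minimum $\mu(\lambda)$ of $\mathcal E_\lambda$ under the constraint $\int y^2=1$ is continuous in $\lambda$.

We have $\int W_1=2\kappa|K|>0$. Write $y=y_0+y_1$, with $y_0$ constant and $y_1$ of mean zero. For $\lambda$ near $1$ we get $\int W_\lambda y^2\ge cy_0^2-C\int y_1^2$, while $\int a^\lambda y'^2\ge\int y_1^2$ by Wirtinger's inequality. Hence $\mu(\lambda)>0$ for $\lambda$ slightly larger than $1$.

On the other hand, $y=a^{(1-\lambda)/2}$ satisfies $a^\lambda y'^2\le(\lambda-1)^2\kappa h'^2$. Therefore
$$
\mathcal E_\lambda(y)\le(\lambda-1)\big(2\kappa|K|-2\pi(\lambda-1)\big),
$$
and $\mu(\lambda_1)\le0$.

So $\mu(\lambda)=0$ for some $\lambda\in(1,\lambda_1]$. The corresponding ground state $y\in W^{2,\infty}$ is positive and solves $(a^\lambda y')'=(\lambda-1)W_\lambda y$. For $g=y^{-1/(\lambda-1)}$ and $w=g'/g$, this equation becomes
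$$
\frac{g+g''}g=1+w'+w^2=\lambda\Big(w^2-\frac{a'}aw+\frac{1+\kappa h'^2}a\Big)=\lambda Q(\vartheta,w,h')\qquad\text{a.e.}
$$

*Step 3: approximation.* The function
$$
r(\vartheta)=\lambda g(\vartheta)\min_{\zeta\in I(\vartheta)}Q(\vartheta,w(\vartheta),\zeta)
$$
is lower semicontinuous, bounded, and bounded away from zero. It equals $g+g''$ almost everywhere. Choose positive continuous $\pi$-periodic functions $r_j$ increasing to $r$, and let $g_j\in C^2$ be the $\pi$-periodic solution of $g_j+g_j''=r_j$.

Then $g_j\to g$ in $H^2$, hence in $C^1$. For large $j$, let $\Phi_j$ be the gauge associated with $g_j$. By (19) and $r_j\le r$, its quotient satisfies
$$
q\ge\frac{g_j\,Q(\vartheta,g_j'/g_j,\zeta)}{\lambda g\,Q(\vartheta,w,\zeta)},\qquad\zeta\in I(\vartheta).
$$
The right side tends uniformly to $1/\lambda\ge1/\lambda_1$. This proves (18). ∎

## 7 Conclusion

The threshold $p=d$ and the exponent $\frac{p-d}{p-1}$ for the hypergraph $p$-Laplacian equation depend on the choice of Euclidean hyperedges. The exponent cannot be improved by any norm in the plane, whereas the threshold can be lowered in every dimension $d\ge3$. In high dimension, the best threshold lies between $d/5$ and $(1-c)d$. The best interior Hölder exponent of the hypergraph Laplacian then lies between a positive absolute constant and $4/5$.

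We have not determined the sharp constants in these two ranges. We also do not know whether the ball is optimal for $p\ge(d-1)^2+1$ when $d\ge3$, as it is when $d=2$.
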